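# Lower Bounds for Least Squares Estimation and Clustering in the Popularity Adjusted Block Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noroozi, Rimal and Pensky fit the Popularity Adjusted Block Model (PABM) by least squares over matrices with rank one blocks. For $n$ nodes, a known number $K$ of communities and connection probabilities at most $\tau$, they bound the squared Frobenius risk by a multiple of $\tau nK+K^2+n\ln K$. We determine how far this bound can be improved. If $2\le K\le n$, $\tau\le 1/2$ and $n\tau\ge K\ln(en/K)$, the worst-case risk of their estimator has the exact order
$$\tau nK+\min\Big\{\tau nK^2,\ \frac{n\ln K}{\ln(e+\ln K/(K\tau))}\Big\}.$$
This can exceed the minimax risk by a factor of order $(n/\ln n)^{1/3}$.

The clustering can fail completely. Let $K\asymp n^\beta$ and let all probabilities be of order $n^{\alpha-1}$, where $\beta<\alpha<1/2$ and $t=\beta/(1-\alpha-\beta)$ is larger than one and not an integer. Then the squared error is $(2\lfloor t\rfloor+o_P(1))n$ and the proportion of misclassified nodes tends to one, even if only balanced partitions are searched. For balanced communities with i.i.d. popularities in this regime, no penalty on $K$ makes the estimator consistent, whereas least squares with entries restricted to $[0,\tau]$ recovers almost all labels.

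**AMS (2000) Subject Classification:** Primary: 62C20, 62H30. Secondary: 05C80.

## 1 Introduction

Block models summarize a network by dividing its nodes into communities. Let $A\in\{0,1\}^{n\times n}$ be a symmetric adjacency matrix with independent entries
$$A_{i,j}\sim \mathrm{Bernoulli}(P_{i,j}),\qquad 1\le i\le j\le n,$$
and let $c_i\in\{1,\dots,K\}$ be the community of node $i$. In the Stochastic Block Model (SBM), $P_{i,j}$ depends only on $c_i$ and $c_j$. The PABM of Sengupta and Chen [16] gives each node its own popularity in each community:
$$P_{i,j}=V_{i,c_j}V_{j,c_i}. \tag{1.1}$$

Noroozi, Rimal and Pensky [14] observed that each of the $K^2$ blocks of such a matrix has rank one. They proposed to estimate $P$ and the communities together, by finding the matrix with rank one blocks that is closest to $A$. For known $K$, probabilities at most $\tau$ and sufficiently large communities, their Theorem 2 gives
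$$\mathbb E\|\hat P-P\|_F^2\lesssim \tau nK+K^2+n\ln K. \tag{1.2}$$
An attraction of this result is that the estimator does not use $\tau$. However, the last term, which pays for the search over partitions, does not decrease with $\tau$. In the SBM the corresponding term is $\tau n\ln K$, and least squares attains it without knowing $\tau$ when the search is confined to partitions with sufficiently large classes [8]. One may therefore suspect that the term $n\ln K$ is an artifact of the proof.

Later work does not settle this question. The criterion was extended to structurally sparse networks in [13] and to directed and bipartite networks in [7], again with upper bounds that contain a term $n\ln K$. Spectral methods for the PABM were analyzed in [9] and [17], and optimal misclassification exponents in [5]. Least squares is known to be suboptimal in some other problems; see [3] for large nonparametric classes and [18] for sparse multilayer block models. We are not aware of any lower bound for the criterion of [14].

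The purpose of this paper is to show that the loss is real and to find its exact size. The reason for it is that *a star is a rank one block*. The criterion can choose one hub for each pair of communities and then label every other node so as to attach it to as many hubs as possible. Each node then contributes roughly the maximum of $K$ independent $\mathrm{Binomial}(K,\tau)$ variables, while the term $\tau nK$ accounts only for their mean.

We obtain three results. First, we find the order of the worst-case risk of the estimator when $\tau\le 1/2$ and $n\tau\ge K\ln(en/K)$. The upper bound improves (1.2), and the lower bound shows that no further improvement is possible. Second, in a range of polynomial growth of $K$ and $n\tau$, with $n\tau$ below $\sqrt n$, we show that almost every node is misclassified whenever all probabilities are of the same order. Third, we exhibit well separated PABMs for which no rule for choosing the number of communities repairs the estimator. All three results concern the exact minimizer, which is the object of the error bounds in [14]. They do not concern the subspace clustering algorithm used in the simulations there.

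Stars are known to govern the top eigenvalue of very sparse random graphs and its upper tail [2, 10]. Here they matter at polynomially large degrees, because the blocks are chosen after the graph is seen. To show that nothing does much better than stars, we split the noise, given the selected partition, into a typical part, a small drift and a few exceptional edges. The argument uses the chain rule for relative entropy, as in [12], and measures selection bias by the entropy of the selection, as in [15]. A different splitting of a sparse graph into a regular part and exceptional edges appears in [11].

Sections 2.1 and 2.2 introduce the notation and the procedures. Section 2.3 treats estimation, Section 2.4 treats clustering, and Section 2.5 treats the choice of $K$. The proofs are in Section 3.

## 2 Estimation and clustering

### 2.1 Notation

We write $\|\cdot\|_{op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\langle X,Y\rangle=\mathrm{Tr}(X^TY)$. The letters $c$ and $C$ denote positive constants that may change from line to line. An event holds *with high probability* if its probability tends to one as $n\to\infty$.

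Let $\mathcal M_{n,K}$ be the set of all $K^n$ clustering matrices $Z\in\{0,1\}^{n\times K}$, with empty classes allowed. We call $Z$ *balanced* if every class has $\lfloor n/K\rfloor$ or $\lceil n/K\rceil$ nodes. These sizes lie between $n/(2K)$ and $2n/K$. The block of a matrix $X$ with rows in class $k$ and columns in class $l$ is $X^{(k,l)}(Z)$.

The true probability and clustering matrices are $P_*$ and $Z_*$, and $\Xi=A-P_*$. The proportion of misclassified nodes, minimized over permutations of the labels, is $\mathrm{Err}(Z,Z_*)$. Finally, $\mathcal P(n,K,\tau)$ is the set of matrices (1.1) with entries in $[0,\tau]$, and $d=n\tau$.

### 2.2 Optimization procedures

Let $\mathcal Q(Z)$ be the set of matrices whose blocks under $Z$ have rank at most one. The estimator of [14] is
$$(\hat P,\hat Z)\in\operatorname{argmin}\big\{\|A-Q\|_F^2:\ Z\in\mathcal M_{n,K},\ Q\in\mathcal Q(Z)\big\}, \tag{2.1}$$
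with ties broken by any fixed rule. Each block of $\hat P$ is a best rank one approximation of the corresponding block of $A$. Hence
$$\|\hat P\|_F^2=F(\hat Z)=\max_Z F(Z),\qquad F(Z)=\sum_{k,l=1}^K\|A^{(k,l)}(Z)\|_{op}^2. \tag{2.2}$$

As a benchmark we use the *restricted* estimator $(\tilde P,\tilde Z)$, which solves (2.1) under the additional constraint $0\le Q_{i,j}\le\tau$. This is the PABM version of the constrained estimators of [6, 8].

### 2.3 The estimation errors

We assume that
$$2\le K\le n,\qquad \tau\le 1/2,\qquad d\ge K\ln(en/K). \tag{2.3}$$
For balanced communities, the last inequality is, up to a constant, the sparsity condition of Theorem 2 of [14]. Define
$$x=\frac{\ln K}{K\tau},\qquad \psi=\min\Big\{K^2\tau,\ \frac{\ln K}{\ln(e+x)}\Big\}.$$

**Theorem 1.** *There are absolute constants $c,C>0$ such that, under (2.3),*
$$c\,(Kd+n\psi)\ \le \sup_{P_*\in\mathcal P(n,K,\tau)}\mathbb E\|\hat P-P_*\|_F^2\ \le\ C\,(Kd+n\psi).$$
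*The lower bound remains true if the supremum is taken over models with balanced communities.*

The risk has three regimes.

| Sparsity | Order of the risk | Order of the bound (1.2) |
|---|---|---|
| $\tau\le K^{-2}$ | $K^2d$ | $n\ln K$ |
| $K^{-2}\le\tau\le K^{-1}\ln K$ | $n\ln K/\ln(e+x)$ | $n\ln K$ |
| $\tau\ge K^{-1}\ln K$ | $Kd$ | $Kd$ |

In the second regime the risk is at least of order $n$, however small $\tau$ is. In the first regime the search over partitions gains nothing in the worst case, since the best rank $K^2$ approximation of $A$ already has risk at most $8K^2\,\mathbb E\|\Xi\|_{op}^2\lesssim K^2d$.

The excess $n\psi$ is due to the estimator and not to the model. This follows from the next bound, whose SBM analogue is in [6, 8].

**Lemma 1.** *Under (2.3), $\mathbb E\|\tilde P-P_*\|_F^2\le CKd$ for every $P_*\in\mathcal P(n,K,\tau)$.*

**Corollary 1.** *Let $K=\lfloor(n/\ln n)^{1/3}\rfloor$ and $\tau=K^{-2}$. For large $n$, the worst-case risk of $\hat P$ over $\mathcal P(n,K,\tau)$ is at least $c(n/\ln n)^{1/3}$ times the minimax risk.*

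The failure is not confined to specially designed networks. Consider the following assumptions, under which constants may depend on the fixed quantities involved.

**Assumption B1.** $K\asymp n^\beta$ and $d\asymp n^\alpha$ for fixed $0<\beta<\alpha<1$.

**Assumption B2.** $P_*\in\mathcal P(n,K,\tau)$, and all entries of $P_*$ are at least $\kappa\tau$ for a fixed $\kappa>0$.

Assumption B1 implies (2.3) for large $n$, and B2 implies $\kappa d\le\|P_*\|_F\le d$.

**Theorem 2.** *Let B1 and B2 hold with $\alpha<\min(2\beta,1/2)$. Then, with high probability,*
$$\|\hat P-P_*\|_F^2\ge c\min(K^2d,\,n).$$
*In particular, $\|\hat P-P_*\|_F/\|P_*\|_F\to\infty$ in probability.*

In this range, $\hat P$ is therefore much worse than the zero matrix, while the relative error of $\tilde P$ tends to zero.

### 2.4 The clustering errors

One might hope that the stars spoil only the fitted values and that the partition is still useful. The next theorem rules this out when $\alpha+2\beta>1$, which is the range where the stars can cover almost all nodes.

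**Theorem 3.** *Let B1 and B2 hold with $\alpha<1/2$ and $\alpha+2\beta>1$. Suppose that $t=\beta/(1-\alpha-\beta)$, which exceeds one, is not an integer. Then, in probability,*
$$n^{-1}\|\hat P-P_*\|_F^2\to 2\lfloor t\rfloor\qquad\text{and}\qquad \mathrm{Err}(\hat Z,Z_*)\to 1.$$
*The same holds if the minimization in (2.1) is restricted to balanced partitions.*

Neither limit depends on the popularities or on $Z_*$. The last sentence of the theorem marks a difference from the SBM: excluding small classes does not prevent the overfitting.

### 2.5 Detectability of clusters and the penalty

To see that Theorem 3 is not caused by weak separation, consider a model close to the one simulated in [14].

**Assumption B3.** $Z_*$ is balanced and $V_{i,k}=\sqrt\tau\,\xi_{i,k}$, where the $\xi_{i,k}$ are i.i.d. with a fixed non-degenerate law on $[\sqrt\kappa,1]$.

Assumption B3 implies B2. Probabilities now refer to both $V$ and $A$.

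**Lemma 2.** *Let B1 and B3 hold with $\beta<1/2$. With high probability, uniformly over $Z\in\mathcal M_{n,K}$ and $Q\in\mathcal Q(Z)$,*
$$\|Q-P_*\|_F^2\ge d^2\{c\,\mathrm{Err}(Z,Z_*)-o(1)\}.$$

Let $\hat P_{K'}$ denote the estimator (2.1) computed with $K'$ classes.

**Theorem 4.** *Let B1 and B3 hold with $\beta<1/2$.*

*(a) Both $\|\tilde P-P_*\|_F/\|P_*\|_F$ and $\mathrm{Err}(\tilde Z,Z_*)$ tend to zero in probability.*

*(b) If $\alpha>\min(2\beta,1/2)$, the same is true for $(\hat P,\hat Z)$.*

*(c) If $\alpha<\min(2\beta,1/2)$, then with high probability*
$$\min_{1\le K'\le n}\|\hat P_{K'}-P_*\|_F\ge c\,\|P_*\|_F.$$

Part (c) covers every penalty on the number of communities, including penalties that depend on $\tau$ or on the data.

For $1/3\le\beta<1/2$, Theorems 3 and 4 give an abrupt transition at degree $\sqrt n$. The proportion misclassified by $\hat Z$ tends to zero if $\alpha>1/2$. It tends to one if $\beta<\alpha<1/2$ and $t$ is not an integer, although $\tilde Z$ is consistent there. Within the range of Theorem 2, we have not determined the limit of $\mathrm{Err}(\hat Z,Z_*)$ when $\alpha+2\beta\le1$ or when $t$ is an integer.

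## 3 Proofs

The supplementary Lemmas 3 and 4 are proved in Section 3.6.

For each $Z$, fix a matrix $P_Z\in\mathcal Q(Z)$ closest to $P_*$. Let $H_Z=(P_Z-P_*)/\|P_Z-P_*\|_F$, with $H_Z=0$ if $P_Z=P_*$. Define the norm $N_Z$ by
$$N_Z(X)^2=\sum_{k,l}\|X^{(k,l)}(Z)\|_{op}^2+\langle X,H_Z\rangle^2\ \le\ 2\|X\|_F^2 .$$
If $Q\in\mathcal Q(Z)$, then $\|P_Z-P_*\|_F\le\|Q-P_*\|_F$, and so $\|Q-P_Z\|_F\le2\|Q-P_*\|_F$. The blocks of $Q-P_Z$ have rank at most two. Splitting $Q-P_*$ at $P_Z$, as in [14], and applying the Cauchy–Schwarz inequality, we obtain
$$\langle X,Q-P_*\rangle\le 3N_Z(X)\,\|Q-P_*\|_F\qquad\text{for all } X \text{ and } Q\in\mathcal Q(Z). \tag{3.1}$$

### 3.1 Proof of Theorem 1

**Overview.** The upper bound follows from the splitting of the noise in Lemma 3. For the lower bound, singleton classes produce the term $Kd$ and stars produce the term $n\psi$.

**Upper bound.** The estimator maximizes
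$$G(Q)=\|A-P_*\|_F^2-\|A-Q\|_F^2=2\langle\Xi,Q-P_*\rangle-\|Q-P_*\|_F^2 .$$
Since $G(\hat P)\ge G(P_*)=0$, inequality (3.1) gives $\|\hat P-P_*\|_F\le 6N_{\hat Z}(\Xi)$. It suffices to show that
$$\mathbb E N_{\hat Z}(\Xi)^2\le C(Kd+n\psi). \tag{3.2}$$

The matrix $H_Z$ has rank at most $2K^2$, so $N_Z(\Xi)^2\le3K^2\|\Xi\|_{op}^2$ for every $Z$. By Lemma 3, the left side of (3.2) is therefore at most $CK^2d$.

Lemma 3 also shows that, for every $M\ge e^2$,
$$\mathbb E N_{\hat Z}(\Xi)^2\le C\Big(MKd+\frac{n\ln K}{\ln M}\Big).$$
Take $M=e^2+\sqrt x$, so that $\ln M\ge\frac12\ln(e+x)$. If $x\le1$, then $MKd\le CKd$. If $x>1$, then $MKd\le Cn\ln K/\sqrt x\le Cn\ln K/\ln(e+x)$. The smaller of the two bounds gives (3.2).

**Lower bound when $\psi\le C_1K\tau$.** Here $C_1$ is a large absolute constant, chosen below. Let all entries of $P_*$ equal $\tau$. Take a partition with $K-1$ singleton classes. Let $Q$ agree with $A$ in the rows and columns of the singletons and equal $\tau$ elsewhere. All blocks of $Q$ have rank at most one, and
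$$\mathbb EG(Q)\ge (K-1)n\tau(1-\tau)\ge Kd/4 .$$
On the other hand, $G(Q)\le G(\hat P)\le 6N_{\hat Z}(\Xi)\|\hat P-P_*\|_F$. The Cauchy–Schwarz inequality and (3.2) give
$$\mathbb E\|\hat P-P_*\|_F^2\ge \frac{c\,(Kd)^2}{Kd+n\psi}\ge \frac{c\,(Kd+n\psi)}{(1+C_1)^2}.$$

**Lower bound when $\psi>C_1K\tau$.** Since $\psi\le K^2\tau$ and $\psi\le xK\tau$, we have $K>C_1$, $x>C_1$ and $\tau<1/C_1$. Put $K_1=\lfloor K/2\rfloor$ and $s=\lfloor1/(4\tau)\rfloor$, so that $1/8\le s\tau\le1/4$.

Take a balanced $Z_*$ and let $\mathcal L$ be the union of $K_1$ of its classes. Then $|\mathcal L|\ge n/6$, and at least $n/4$ nodes lie outside $\mathcal L$. Because $K\le d$, we have $K_1s\le n/8$. We can thus choose disjoint sets $\mathcal H_1,\dots,\mathcal H_{K_1}$ of size $s$ outside $\mathcal L$. Let $P_*$ equal $\tau$ between $\mathcal L$ and $\bigcup_k\mathcal H_k$, and zero elsewhere. This is a PABM with clustering matrix $Z_*$ and popularities in $\{0,\sqrt\tau\}$, and
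$$\|P_*\|_F^2\le 2K_1sn\tau^2\le Kd/4\le n\psi/(4C_1). \tag{3.3}$$

Independently of $A$, draw independent uniform nodes $b_{k,l}\in\mathcal H_k$ for $k,l\le K_1$. For $j\in\mathcal L$, let $Y_{j,l}=\sum_kA_{j,b_{k,l}}$. Put $\mathcal H_k$ in class $k$, put $j\in\mathcal L$ in a class $K_1+l$ that maximizes $Y_{j,l}$, and place the other nodes arbitrarily. The operator norm of block $(k,K_1+l)$ is at least the Euclidean norm of its row $b_{k,l}$. Counting the transposed blocks as well,
$$F(\hat Z)\ge 2\sum_{j\in\mathcal L}\max_lY_{j,l}. \tag{3.4}$$

Fix $j\in\mathcal L$ and let $K_2=\lceil K/30\rceil$. Independently over $k$, node $j$ has a neighbor in $\mathcal H_k$ with probability at least $1-e^{-1/8}>1/10$. Since $K$ is large, with probability at least $1/2$ this happens for at least $K_2$ values of $k$. Given such a row of $A$, the variables $Y_{j,l}$ are independent over $l$. Each of them stochastically dominates $\mathrm{Binomial}(K_2,\tau)$, because $1/s\ge\tau$. Consequently,
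$$\mathbb E\max_lY_{j,l}\ge\tfrac12\{1-(1-\tau)^{K_1K_2}\}\ge c\min(1,K^2\tau). \tag{3.5}$$

Let $r=\lfloor \ln K/(2\ln(30x))\rfloor$. If $r=0$, then $\psi\le C\min(1,K^2\tau)$, so the right side of (3.5) is at least $c\psi$. If $r\ge1$, then $r\ge c\psi$ and $r\le\ln K\le K_2$, and
$$\mathbb P\{\mathrm{Binomial}(K_2,\tau)\ge r\}\ge\Big(\frac{K_2\tau}{r}\Big)^re^{-2K\tau}\ge(30x)^{-r}K^{-2/x}\ge \frac1K .$$
Hence $\max_lY_{j,l}\ge r$ with probability at least $c$.

In both cases (3.4) gives $\mathbb EF(\hat Z)\ge c_2n\psi$, where $c_2$ does not depend on $C_1$ once $C_1$ is large. By (2.2) and (3.3),
$$\mathbb E\|\hat P-P_*\|_F^2\ge\tfrac12\mathbb EF(\hat Z)-\|P_*\|_F^2\ge c_2n\psi/4,$$
provided $C_1\ge1/c_2$. Since $Kd\le n\psi$, the proof is complete. ∎

### 3.2 Proofs of Lemma 1 and Corollary 1

Apply Lemma 3 to $\tilde Z$ with $M=e^2$. The entries of $\tilde P-P_*$ are at most $\tau$ in absolute value, and $X_3$ has entries in $\{0,1\}$. Hence $\langle X_3,\tilde P-P_*\rangle\le\tau\|X_3\|_F^2$. From $G(\tilde P)\ge0$ and (3.1),
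$$\|\tilde P-P_*\|_F^2\le\{6N_{\tilde Z}(X_1)+2\|X_2\|_F\}\,\|\tilde P-P_*\|_F+2\tau\|X_3\|_F^2 .$$
Therefore $\mathbb E\|\tilde P-P_*\|_F^2\le C(Kd+\tau n\ln K)\le CKd$, which proves the lemma.

In Corollary 1, condition (2.3) holds for large $n$, $\psi\asymp1$ and $Kd=n/K$. The claim follows from Theorem 1 and Lemma 1. ∎

### 3.3 Proofs of Theorems 2 and 3

By (2.2) and B2,
$$\big|\,\|\hat P-P_*\|_F-F(\hat Z)^{1/2}\big|\le d. \tag{3.6}$$
Under the assumptions of Theorem 2, $d^2=o(\min(K^2d,n))$. That theorem therefore follows from Lemma 4(a).

We turn to Theorem 3 and put $r=\lfloor t\rfloor\ge1$.

**Overview.** Lemma 4 gives a partition for which the criterion is about $2r$ per node. We show that, on average, a misclassified node contributes at most $2r$ and a correctly classified node contributes nothing.

**Proof.** By assumption,
$$K^2\ln n=o(n),\qquad d^2=o(n),\qquad K\tau\to0,\qquad K(K\tau)^{r+1}\to0. \tag{3.7}$$
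Since $r<t$, Lemma 4(b) gives
$$F(\hat Z)\ge(2r-o_P(1))\,n, \tag{3.8}$$
whether or not the search is restricted to balanced partitions. Relabel $\hat Z$ so that the identity permutation attains $\mathrm{Err}(\hat Z,Z_*)$. Write $\hat c_j$ and $c_j^*$ for the estimated and true labels, and put $\deg(j,B)=\sum_{i\in B}A_{i,j}$. Fix an integer $L$.

*Step 1: large coordinates.* Choose nonnegative unit vectors $u^{(k,l)}$, supported on class $k$ of $\hat Z$, such that $\|A^{(k,l)}(\hat Z)\|_{op}=(u^{(k,l)})^TAu^{(l,k)}$. This is possible by the Perron–Frobenius theorem; for empty blocks take zero vectors. Call a coordinate *large* if its square exceeds $1/L$. Let $w^{(k,l)}$ be $u^{(k,l)}$ with the large coordinates set to zero. Let $B_l$ be the set of large coordinates of $u^{(1,l)},\dots,u^{(K,l)}$, so that $|B_l|\le KL$.

Let $m_{k,l}$ be the number of ones of $A^{(k,l)}(\hat Z)$ whose row is large for $u^{(k,l)}$ or whose column is large for $u^{(l,k)}$. By the Cauchy–Schwarz inequality and symmetry,
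$$\|A^{(k,l)}(\hat Z)\|_{op}\le\sqrt{m_{k,l}}+(w^{(k,l)})^TAw^{(l,k)},\qquad \sum_{k,l}m_{k,l}\le2\sum_j\deg(j,B_{\hat c_j}). \tag{3.9}$$

*Step 2: small coordinates.* If an $L\times L$ submatrix of $A$ has at least $10L$ ones, then at least $5L$ of its independent entries equal one. The probability that such a submatrix exists is at most $n^{2L}(L^2\tau)^{5L}$, which tends to zero since $\alpha<1/2$. Suppose that there is none.

The polytope $\{a\in[0,1/L]^n:\sum_i a_i\le1\}$ has as vertices the indicators of sets of size at most $L$, divided by $L$. The squared coordinates of $w=w^{(k,l)}$ and of $w'=w^{(l,k)}$ form vectors in this polytope. Hence $\sum_{i,j}A_{i,j}w_i^2(w_j')^2\le10/L$.

Apply Lemma 3 to $\hat Z$ with $M=n^{(1-\alpha-\beta)/2}$, and write $A=P_*+X_1+X_2+X_3$. Since $X_3$ is a zero–one matrix with $X_3\le A$, the Cauchy–Schwarz inequality gives
$$w^TX_3w'\le\sqrt{10/L}\ \|X_3^{(k,l)}(\hat Z)\|_F .$$
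We have $MKd=o(n)$. Therefore $\|P_*\|_F$, $N_{\hat Z}(X_1)$ and $\|X_2\|_F$ are all $o_P(\sqrt n)$. Also $\mathbb E\|X_3\|_F^2\le Cn$, and $X_3$ does not depend on $L$. By (3.9) and the triangle inequality,
$$F(\hat Z)^{1/2}\le\Big\{2\sum_j\deg(j,B_{\hat c_j})\Big\}^{1/2}+\sqrt{10/L}\,\|X_3\|_F+o_P(\sqrt n). \tag{3.10}$$

*Step 3: counting the edges at large coordinates.* Fix deterministic sets $B_1,\dots,B_K$ of size at most $KL$. Let $U$ be their union, and fix a map $g:U\to\{1,\dots,K\}$. Define
$$D_j=\big(\max_l\deg(j,B_l)-r\big)_++\deg(j,B_{c_j^*}),\qquad S=\sum_{j\notin U}D_j+\sum_{j\in U}\deg(j,B_{g(j)}).$$
The variables $D_j$, $j\notin U$, and the second sum in $S$ depend on disjoint sets of entries of $A$, so they are independent. By (3.7), uniformly in $j$ and in the sets,
$$\mathbb Ee^{2(\max_l\deg(j,B_l)-r)_+}\le1+K\sum_{m>r}(e^2KL\tau)^m\to1,\qquad \mathbb Ee^{2\deg(j,B_{c^*_j})}\le e^{e^2KL\tau}\to1 .$$
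Thus $\mathbb Ee^{D_j}\to1$ uniformly.

In the second sum in $S$, each independent entry has weight at most two, and the total weight is at most $K^3L^2$. The exponential moment of this sum is therefore at most $\exp(e^2K^3L^2\tau)=e^{o(n)}$. It follows that $\mathbb P\{S\ge\delta n\}\le e^{-\delta n+o(n)}$ for every fixed $\delta>0$.

There are at most $\{(n+1)K\}^{K^2L}=e^{o(n)}$ choices of $(B_1,\dots,B_K,g)$. Hence the maximum of $S$ over all choices is $o_P(n)$.

Apply this to the sets of Step 1, with $g(j)=\hat c_j$. For $j\notin U$, the quantity $\deg(j,B_{\hat c_j})$ is at most $D_j$ if $\hat c_j=c_j^*$, and at most $r+D_j$ otherwise. Therefore
$$\sum_j\deg(j,B_{\hat c_j})\le rn\,\mathrm{Err}(\hat Z,Z_*)+o_P(n). \tag{3.11}$$

*Step 4: conclusion.* Combining (3.8), (3.10) and (3.11), for every fixed $L$ we obtain
$$\sqrt{2r}-o_P(1)\le\sqrt{F(\hat Z)/n}\le\sqrt{2r\,\mathrm{Err}(\hat Z,Z_*)}+\sqrt{10/L}\ \frac{\|X_3\|_F}{\sqrt n}+o_P(1).$$
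The ratio $\|X_3\|_F/\sqrt n$ is bounded in probability, and $L$ is arbitrary. Since $\mathrm{Err}\le1$, it follows that $\mathrm{Err}(\hat Z,Z_*)\to1$ and $F(\hat Z)/n\to2r$ in probability. Now apply (3.6). ∎

### 3.4 Proof of Lemma 2

Let $\Pi$ be the orthogonal projection onto the column span of $Z$, and let $\Pi^\perp=I-\Pi$. Logarithms of matrices are entrywise.

*Step 1: passing to logarithms.* Consider a $p\times q$ block with entries in $[\kappa\tau,\tau]$. Its top singular value is at least $\kappa\tau\sqrt{pq}$. The coordinates of each of its nonnegative top singular vectors are within a factor $1/\kappa$ of one another, so they are at least $\kappa/\sqrt p$ and $\kappa/\sqrt q$, respectively. Hence all entries of $P_Z$ are at least $\kappa^3\tau$.

Each block of $\ln P_Z$ is the sum of a row term and a column term, so $\Pi^\perp(\ln P_Z)\Pi^\perp=0$. For $Q\in\mathcal Q(Z)$ this gives
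$$\|Q-P_*\|_F\ge\|P_Z-P_*\|_F\ge\kappa^3\tau\,\|\Pi^\perp(\ln P_*)\Pi^\perp\|_F. \tag{3.12}$$

*Step 2: the random popularities.* Let $W_{i,k}=\ln\xi_{i,k}-\mathbb E\ln\xi_{i,k}$, which has variance $\sigma^2>0$, and let $R=\Pi^\perp Z_*$. By (1.1),
$$\Pi^\perp(\ln P_*)\Pi^\perp=\Pi^\perp WR^T+RW^T\Pi^\perp .$$
We have $\mathbb E\|W^TW-\sigma^2nI\|_F^2\le CK^2n=o(n^2)$ and $\mathbb E\|W^TZ_*\|_F^2=\sigma^2nK=o(n^2)$.

For fixed $Z$, the quantity $\|\Pi W\|_F^2$ is a sum of at most $K^2$ squares of independent normalized class sums. These sums are sub-Gaussian by Hoeffding's lemma, so $\mathbb E\exp(c\|\Pi W\|_F^2)\le2^{K^2}$. A union bound gives $\max_Z\|\Pi W\|_F^2\le Cn\ln K$ with high probability.

Since $\|Z_*\|_{op}^2\le2n/K$, the following hold with high probability, uniformly in $Z$:
$$\|WR^T\|_F^2\ge\tfrac12\sigma^2n\|R\|_F^2,\qquad \|\Pi WR^T\|_F=o(n),\qquad \|W^TR\|_F=o(n).$$
Also $\|WR^T+RW^T\|_F^2\ge2\|WR^T\|_F^2-2\|W^TR\|_F^2$. Therefore
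$$\|\Pi^\perp(\ln P_*)\Pi^\perp\|_F^2\ge cn\|R\|_F^2-o(n^2). \tag{3.13}$$

*Step 3: comparison with the clustering error.* Let $n_{k,l}$ be the number of nodes in class $k$ of $Z$ and class $l$ of $Z_*$, and let $n_k=\sum_l n_{k,l}$. Summing over nonempty classes,
$$\|R\|_F^2=n-\sum_{k,l}n_{k,l}^2/n_k\ \ge\ n-\sum_k\max_ln_{k,l}=:\nu .$$
Map each nonempty class $k$ to a community $l$ that maximizes $n_{k,l}$. If $m$ communities are missed by this map, then $mn/(2K)\le\nu$, and at most $m$ communities are hit more than once. Match each community that is hit exactly once with its class. A node is then misclassified only if it is counted in $\nu$ or lies in a community that is hit more than once. Thus
$$n\,\mathrm{Err}(Z,Z_*)\le\nu+2mn/K\le5\nu .$$
Together with (3.12) and (3.13), this proves the lemma. ∎

### 3.5 Proof of Theorem 4

Apply Lemma 1 and Theorem 1 conditionally on $V$. We always have $Kd=o(d^2)$. In case (b) we also have $n\psi\le\min(K^2d,n\ln K)=o(d^2)$. This proves the statements on estimation in (a) and (b), and Lemma 2 converts them into the statements on clustering.

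In case (c), first let $K'<K/2$. A partition with $K'$ classes leaves at least $K/2$ communities unmatched, so it has $\mathrm{Err}\ge1/4$. Lemma 2 then gives $\|\hat P_{K'}-P_*\|_F\ge cd$ for all such $K'$.

Now let $K'\ge K/2$. The maximum in (2.2) is nondecreasing in the number of classes. By Lemma 4(a) with $\lceil K/2\rceil$ classes, with high probability $\|\hat P_{K'}\|_F^2\ge c\min(K^2d,n)\ge4d^2$ for all such $K'$. Hence $\|\hat P_{K'}-P_*\|_F\ge d$. ∎

### 3.6 Supplementary statements and their proofs

We use the following case of Corollary 3.12 of [1]. Let $X$ be a symmetric $m\times m$ matrix whose entries on and above the diagonal are independent, symmetrically distributed and bounded by one. Let $\sigma^2=\max_i\sum_j\mathbb EX_{i,j}^2$. Then $\mathbb P\{\|X\|_{op}\ge3\sigma+y\}\le me^{-cy^2}$ for all $y\ge0$. Integration gives
$$\mathbb E\|X\|_{op}^2\le C\{\sigma^2+\ln(e+m)\}. \tag{3.14}$$

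**Lemma 3.** *Let (2.3) hold, and let the entries of $P_*$ be at most $\tau$. Let $M\ge e^2$, and let $Z_A\in\mathcal M_{n,K}$ be any function of $A$. Then $\Xi=X_1+X_2+X_3$, where $X_3$ is a zero–one matrix with $X_3\le A$ entrywise, and*
$$\mathbb EN_{Z_A}(X_1)^2\le CMKd,\qquad \mathbb E\|X_2\|_F^2\le4MKd,\qquad \mathbb E\|X_3\|_F^2\le\frac{4n\ln K}{\ln M}.$$
*Moreover, $\mathbb E\|\Xi\|_{op}^2\le Cd$.*

**Proof.** Order the pairs $\omega=(i,j)$, $i\le j$, and write $p_\omega=(P_*)_{i,j}$. Let $q_\omega$ be the conditional probability that $A_\omega=1$, given $Z_A$ and all earlier entries.

The law of $A$ given $Z_A=Z$ has relative entropy $-\ln\mathbb P\{Z_A=Z\}$ with respect to the law of $A$. Apply the chain rule and average over $Z$. Writing $\mathrm{kl}$ for the relative entropy of two Bernoulli laws, we obtain
$$\mathbb E\sum_\omega\mathrm{kl}(q_\omega,p_\omega)=-\sum_Z\mathbb P\{Z_A=Z\}\ln\mathbb P\{Z_A=Z\}\le n\ln K. \tag{3.15}$$

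Call $\omega$ *ordinary* if $q_\omega\le M\tau$, and *exceptional* otherwise. Define symmetric matrices by
$$(X_1,X_2,X_3)_\omega=\begin{cases}(A_\omega-q_\omega,\ q_\omega-p_\omega,\ 0),&\omega\text{ ordinary},\\ (0,\ -p_\omega,\ A_\omega),&\omega\text{ exceptional}.\end{cases}$$

*The matrices $X_2$ and $X_3$.* We have $\mathrm{kl}(q,p)\ge q\ln(q/p)-q+p$. For an ordinary pair, the right side is at least $(q-p)^2/(2M\tau)$, because its second derivative in $q$ is $1/q$. For an exceptional pair, it is at least $q(\ln M-1)\ge\frac12q\ln M\ge q$.

In both cases $(X_2)_\omega^2\le2M\tau\,\mathrm{kl}(q_\omega,p_\omega)$. Also,
$$\mathbb E(X_3)_\omega=\mathbb E\big[q_\omega\mathbf 1\{q_\omega>M\tau\}\big]\le\frac{2\,\mathbb E\,\mathrm{kl}(q_\omega,p_\omega)}{\ln M}.$$
Each pair appears at most twice in a matrix, and $\tau n\ln K\le Kd$. The bounds for $X_2$ and $X_3$ now follow from (3.15).

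*The matrix $X_1$.* Let $\zeta$ be a symmetric matrix, independent of $A$, whose entries $\zeta_\omega$ are independent. Each takes the values $1$ and $-1$ with probability $\min(M\tau,1/4)$ apiece and is zero otherwise. If $f$ is convex and $\eta,\eta'$ are independent Bernoulli variables with mean $q\le M\tau$, then
$$\mathbb Ef(\eta-q)\le\mathbb Ef(\eta-\eta')=f(0)+q(1-q)\{f(1)+f(-1)-2f(0)\}\le\mathbb Ef(\zeta_\omega).$$
Given $Z_A$ and the earlier entries, $(X_1)_\omega$ has the law of such a variable $\eta-q$, with $q=0$ for an exceptional pair. Replace the entries of $X_1$ by those of $\zeta$ one at a time, from last to first. For every convex function $\Phi$ of a matrix, this gives
$$\mathbb E\{\Phi(X_1)\mid Z_A=Z\}\le\mathbb E\Phi(\zeta). \tag{3.16}$$

Take $\Phi=N_Z^2$, and let $n_1,\dots,n_K$ be the class sizes of $Z$. Apply (3.14) to the diagonal blocks of $\zeta$ and to the symmetric dilations of the other blocks. Since $\mathbb E\langle\zeta,H_Z\rangle^2\le4M\tau$, concavity of the logarithm yields
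$$\mathbb EN_Z(\zeta)^2\le C\sum_{k,l}\{M\tau(n_k+n_l)+\ln(e+n_k+n_l)\}\le C\{MKd+K^2\ln(e+2n/K)\}.$$
By (2.3), this is at most $CMKd$. Averaging (3.16) over $Z$ proves the bound for $X_1$.

Finally, if $Z_A$ is constant, then $X_1=\Xi$. With $M=e^2$, inequalities (3.16) and (3.14) give $\mathbb E\|\Xi\|_{op}^2\le C\{d+\ln(e+n)\}\le Cd$. ∎

**Lemma 4.** *Let B1 hold with $\alpha<1/2$, and let the entries of $P_*$ lie in $[\kappa\tau,\tau]$. There is a balanced $Z\in\mathcal M_{n,K}$, depending on $A$, such that:*

*(a) $F(Z)\ge c\min(K^2d,n)$ with high probability;*

*(b) $F(Z)\ge(2r-o_P(1))n$ for every positive integer $r<\beta/(1-\alpha-\beta)$.*

**Proof.** Fix balanced class sizes and let $K_1=\lfloor(K-1)/2\rfloor$. Write $k\to l$ if $l-k$ is congruent modulo $K$ to one of $1,\dots,K_1$. At most one of $k\to l$ and $l\to k$ holds.

For each pair $k\to l$, fix a distinct node $b_{k,l}$ and put it in class $k$. This uses $o(n)$ nodes and, for large $n$, fills no class. For every other node $j$, let $Y_{j,l}=\sum_{k:\,k\to l}A_{j,b_{k,l}}$. These variables are independent over $(j,l)$, and each stochastically dominates $\mathrm{Binomial}(K_1,\kappa\tau)$.

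Process the other nodes in a fixed order. Put $j$ in a class that maximizes $Y_{j,l}$ among the classes that are not yet full, and call this maximum $Y_j$. Bounding the norm of block $(k,l)$ below by that of its row $b_{k,l}$, as in (3.4), we obtain
$$F(Z)\ge2\sum_jY_j .$$
The set of classes open to $j$ depends only on earlier nodes. If $m$ nodes remain to be placed, it contains at least $mK/(2n)$ classes.

(a) For each of the first $\lfloor n/2\rfloor$ nodes, at least $K/6$ classes are open. Given the past, $Y_j\ge1$ therefore has probability at least $1-(1-\kappa\tau)^{K_1K/6}\ge c\min(1,K^2\tau)$. Hence $\sum_jY_j$ dominates a binomial variable whose mean is at least $c\min(n,K^2d)$. This mean tends to infinity, and (a) follows.

(b) Since $K\tau\to0$, we have $\mathbb P\{Y_{j,l}\ge r\}\ge c(K\tau)^r$. As long as at least $n/\ln n$ nodes remain,
$$\mathbb P\{Y_j<r\}\le\exp\{-cK(K\tau)^r/\ln n\}\to0,$$
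because $K(K\tau)^r\asymp n^{\beta-r(1-\alpha-\beta)}$ and the exponent is positive. The expected number of nodes with $Y_j<r$ is thus $o(n)$, which proves (b). ∎
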